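# On the Mordukhovich criterion with respect to a nonconvex set and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting coderivative with respect to a set, due to Qin, Thinh and Yao, characterizes the Aubin property with respect to a closed convex set and gives its exact constant. We determine all closed sets for which each of these two statements remains true. Both answers rest on an exact formula, valid on every closed set, for the largest coderivative norm compatible with a given Aubin constant. The coderivative condition is always sufficient, and it is necessary precisely when short chords of the set are not asymptotically proximal normal to it. The formula for the exact constant holds precisely when the set is midpoint convex to first order. As applications, the criterion is proved on graphs of maximal monotone operators and on sets of sparse vectors and low-rank matrices. The exact formula is shown to hold even on a curve without rectifiable subarcs.

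## 1 Introduction

Lipschitzian stability of a solution mapping is often needed only for parameters in a prescribed closed set $\mathcal C\subset\mathbb R^n$. A multifunction $F:\mathbb R^n\rightrightarrows\mathbb R^m$ has the *Aubin property with respect to* $\mathcal C$ around $(\bar x,\bar y)\in\operatorname{gph}F$, where $\bar x\in\mathcal C$, if there are $\kappa\ge0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that
$$F(u)\cap V\subset F(x)+\kappa\|x-u\|\mathbb B\qquad\forall x,u\in\mathcal C\cap U;\tag{1}$$
see [12, Definition 9.36]. The infimum of such $\kappa$ is the *exact Aubin constant* $\mathfrak a_{\mathcal C}F(\bar x,\bar y)\in[0,\infty]$. For $\mathcal C=\mathbb R^n$, the Mordukhovich criterion [8] describes both the property and the constant through the limiting coderivative.

Relative stability has been studied by means of slopes [5] and directional coderivatives [3]. For a general closed set, Meng, Li, Yao and Yang [7] gave a necessary condition and a different sufficient condition. For convex sets they closed the gap with the projectional coderivative, and this was extended to smooth manifolds in [15]. Mordukhovich, Wu and Yang [9, 10] treated convex sets in Banach spaces through contingent coderivatives. More recently, Shi and Chao [13] obtained characterizations on a class of nonconvex sets, and gave a counterexample to the known criteria outside that class.

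Qin, Thinh and Yao [11] (see also [14]) introduced the *limiting coderivative with respect to a set*, $D^*_{\mathcal C}F$. For convex $\mathcal C$ and a locally closed graph, they proved [11, Theorem 3] that
$$\mathfrak a_{\mathcal C}F(\bar x,\bar y)<\infty\iff D^*_{\mathcal C}F(\bar x,\bar y)(0)=\{0\},\tag{2}$$
$$\mathfrak a_{\mathcal C}F(\bar x,\bar y)=\|D^*_{\mathcal C}F(\bar x,\bar y)\|.\tag{3}$$
The projectional and contingent coderivatives use tangent cones to $\mathcal C$. In contrast, $D^*_{\mathcal C}F$ is obtained by projecting points of $\mathcal C\times\mathbb R^m$ onto the graph, so it uses *chords* of $\mathcal C$. Chords of a convex set are tangent to it, whereas chords of a nonconvex set can cross gaps and join different branches. This suggests the question: "for which closed sets do (2) and (3) remain valid?"

We answer it in terms of one function of $\rho\in(0,1)$, with values in $[0,1]$:
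$$\omega(\rho):=\limsup_{\substack{u,x\to\bar x\\ u,x\in\mathcal C,\ u\ne x}}\frac{d_{\mathcal C}\big(u+\rho(x-u)\big)}{\rho\|x-u\|}.\tag{4}$$

* Criterion (2) holds for all $F$ if and only if $\omega(\rho)<1$ for all $\rho\in(0,1)$ (Theorem 5).
* Formula (3) holds for all $F$ if and only if $\omega(1/2)=0$. This is also equivalent to the validity of (2) in every system of linear coordinates (Theorem 7).

The key step is Theorem 4, which computes, for every closed set, the maximum of $\|D^*_{\mathcal C}F\|$ over all $F$ with $\mathfrak a_{\mathcal C}F\le\ell$.

Section 2 fixes the definitions. Section 3 studies two moduli of a closed set, and Section 4 proves the main theorems. In Section 5 we apply them to monotone graphs, sparse and low-rank sets, and unions of polyhedra, and we give examples.

## 2 Preliminaries

All spaces, including products, are Euclidean. We write $\mathbb B$ for the closed unit ball, $d_\Omega$ for the distance to $\Omega$, and $\Pi(p,\Omega)$ for the set of points of $\Omega$ nearest to $p$. For $q\in\Omega$, expanding squares gives
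$$q\in\Pi(p,\Omega)\iff 2\langle p-q,z-q\rangle\le\|z-q\|^2\quad\forall z\in\Omega.\tag{5}$$
The proximal normal cone $N^p(q,\Omega)$ is generated by these vectors $p-q$. The contingent cone is denoted by $T(q,\Omega)$.

Throughout, $\mathcal C\subset\mathbb R^n$ is closed and $\bar x$ is a nonisolated point of $\mathcal C$. (At an isolated point both sides of (3) vanish.) Every multifunction $F:\mathbb R^n\rightrightarrows\mathbb R^m$ comes with a point $\bar y\in F(\bar x)$, and its graph is assumed locally closed around $(\bar x,\bar y)$. The words "for all $F$" refer to all such $F$, $\bar y$ and $m$. We put
$$G:=\operatorname{gph}F\cap(\mathcal C\times\mathbb R^m).$$
For $p$ near $(\bar x,\bar y)$, the set $\Pi(p,G)$ is nonempty and lies within $2\|p-(\bar x,\bar y)\|$ of $(\bar x,\bar y)$.

**Definition 1.** The *limiting coderivative of $F$ with respect to* $\mathcal C$ is given by
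$$x^*\in D^*_{\mathcal C}F(\bar x,\bar y)(y^*)\iff(x^*,-y^*)\in\operatorname*{Lim\,sup}_{\substack{p\to(\bar x,\bar y)\\ p\in\mathcal C\times\mathbb R^m}}\operatorname{cone}\big[p-\Pi(p,G)\big],\tag{6}$$
where $\operatorname{Lim\,sup}$ is the Painlevé–Kuratowski outer limit. Its norm is
$$\|D^*_{\mathcal C}F(\bar x,\bar y)\|:=\sup\{\|x^*\|\mid x^*\in D^*_{\mathcal C}F(\bar x,\bar y)(y^*),\ y^*\in\mathbb B\}.$$

From now on we omit the reference point. For the multiple $tF$, $t>0$, it is $(\bar x,t\bar y)$.

**Remark 1.** For convex $\mathcal C$, (6) is the coderivative of [11], by [11, Proposition 1(v)]. The cone in (6) is a localized form of the restricted normal cone of Bauschke, Luke, Phan and Wang [2], who do not require $p\to(\bar x,\bar y)$. This requirement changes nothing for convex $\mathcal C$. In general it keeps distant parts of $\mathcal C$ from affecting the cone.

**Proposition 1.** *The norm $\|D^*_{\mathcal C}F\|$ is the infimum of all $\kappa\ge0$ such that*
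$$\|x-u\|\le\kappa\|y-v\|\qquad\forall(u,v)\in\Pi((x,y),G)\tag{7}$$
*for all $(x,y)\in\mathcal C\times\mathbb R^m$ sufficiently close to $(\bar x,\bar y)$. It is finite if and only if $D^*_{\mathcal C}F(0)=\{0\}$.*

*Proof.* Let $S$ be the compact set of limits of unit vectors $(p-q)/\|p-q\|$, where $p\to(\bar x,\bar y)$ in $(\mathcal C\times\mathbb R^m)\setminus G$ and $q\in\Pi(p,G)$. The cone in (6) is $\{0\}\cup\mathbb R_+S$. The ratio $\|x^*\|/\|y^*\|$ is continuous from the unit sphere to $[0,\infty]$. Hence both the norm and the infimum equal its maximum on $S$, taken as $0$ if $S=\emptyset$. This maximum is finite exactly when $S$ contains no point $(x^*,0)$. ∎

## 3 Chord Moduli of a Closed Set

Besides $\omega$, we need a modulus that measures how directly one can move from $u$ toward $x$ by a short step ending in $\mathcal C$.

**Definition 2.** Let $\rho\in(0,1)$. For $u,x,z\in\mathcal C$ with $x\ne u$ and $z\ne u$, put
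$$h_\rho(z;u,x):=\frac{\langle x-u,z-u\rangle}{\|x-u\|\,\|z-u\|}-\frac{\|z-u\|}{2\rho\|x-u\|},$$
$$s_\rho(u,x):=\max\Big\{0,\sup_{z\in\mathcal C\setminus\{u\}}h_\rho(z;u,x)\Big\},\qquad \sigma(\rho):=\liminf_{\substack{u,x\to\bar x\\ u,x\in\mathcal C,\ u\ne x}}s_\rho(u,x).$$

Both $\sigma$ and $\omega$ take values in $[0,1]$ and are invariant under similarities.

**Proposition 2.** *Let $\rho\in(0,1)$. The following assertions hold.*

(i) *For distinct $u,x\in\mathcal C$,*
$$s_\rho(u,x)\ge1-\frac1{2\rho}\quad\text{and}\quad s_\rho(u,x)\ge\frac12\left(1-\frac{d_{\mathcal C}(u+\rho(x-u))}{\rho\|x-u\|}\right).$$

(ii) *$\sigma(\rho)>0$ if and only if $\omega(\rho)<1$.*

(iii) *If $\omega(1/2)=0$, then $\omega(2^{-j})=0$ for all $j\ge1$, and $\sigma(\rho)=1$.*

(iv) *If $\omega(1/2)>0$, then $\sigma(\rho)<1$. Moreover, there is an invertible matrix $A$ such that the modulus $\sigma$ of $A\mathcal C$ at $A\bar x$ vanishes for all small arguments.*

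*Proof.* (i) The choice $z=x$ gives the first estimate. For the second, put $a:=\|x-u\|$ and $p:=u+\rho(x-u)$. Take $z\in\Pi(p,\mathcal C)$ and write $\|z-p\|=\theta\rho a$. We may assume $\theta<1$. Then $0<\|z-u\|\le(1+\theta)\rho a$, and
$$h_\rho(z;u,x)=\frac{\rho^2a^2-\|z-p\|^2}{2\rho a\|z-u\|}\ge\frac{1-\theta}2.$$

(ii) By (i), $\sigma(\rho)\ge(1-\omega(\rho))/2$. Conversely, let $\omega(\rho)=1$. There are $u_k,x_k\to\bar x$ in $\mathcal C$ and $\varepsilon_k\to0^+$ such that $a_k:=\|x_k-u_k\|>0$ and
$$d_{\mathcal C}\big(u_k+\rho(x_k-u_k)\big)^2\ge(\rho^2-\varepsilon_k)a_k^2.$$
Fix $\tau\in(0,\rho)$. Put $p_k:=u_k+\tau(x_k-u_k)$, take $u_k'\in\Pi(p_k,\mathcal C)$, and let $d_k:=u_k'-u_k$. The inequality $\|u_k'-p_k\|\le\tau a_k$ and the last display give, respectively,
$$\|d_k\|^2\le2\tau\langle d_k,x_k-u_k\rangle,\qquad2\rho\langle d_k,x_k-u_k\rangle\le\|d_k\|^2+\varepsilon_ka_k^2.$$
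Thus $(\rho/\tau-1)\|d_k\|^2\le\varepsilon_ka_k^2$, so $d_k=o(a_k)$. Now
$$\rho(x_k-u_k')=(p_k-u_k')+c_k,\qquad c_k:=(\rho-\tau)(x_k-u_k)+(1-\rho)d_k.$$
By (5), every $z\in\mathcal C$ satisfies
$$2\rho\langle x_k-u_k',z-u_k'\rangle-\|z-u_k'\|^2\le2\|c_k\|\,\|z-u_k'\|.$$
Hence $s_\rho(u_k',x_k)\le\|c_k\|/(\rho\|x_k-u_k'\|)\to1-\tau/\rho$. Letting $\tau\uparrow\rho$ gives $\sigma(\rho)=0$.

(iii) Suppose that $\omega(\tau)=0$ and $\omega(1/2)=0$. As $u,x\to\bar x$ in $\mathcal C$, there are points
$$z=u+\tau(x-u)+o(\|x-u\|)\in\mathcal C.$$
The midpoint of $u$ and $z$ is at distance $o(\|x-u\|)$ from $\mathcal C$, so $\omega(\tau/2)=0$. The same points $z$ show that $\sigma(\rho)\ge1-\tau/(2\rho)$. Both claims follow by taking $\tau=2^{-j}$, $j=1,2,\dots$.

(iv) There are $\delta>0$ and distinct $x_k',x_k''\to\bar x$ in $\mathcal C$ whose midpoints $p_k$ satisfy $r_k:=d_{\mathcal C}(p_k)\ge\delta\|x_k'-x_k''\|$. Take $u_k\in\Pi(p_k,\mathcal C)$ and put $\nu_k:=(p_k-u_k)/r_k$. Since $\langle\nu_k,p_k-u_k\rangle=r_k$, one of $x_k',x_k''$, say $x_k$, satisfies $\langle\nu_k,x_k-u_k\rangle\ge r_k$. Also
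$$0<a_k:=\|x_k-u_k\|\le\|x_k'-x_k''\|\le r_k/\delta.$$
With $e_k:=(x_k-u_k)/a_k$, these facts and (5) give
$$\langle\nu_k,e_k\rangle\ge\delta,\qquad\langle\nu_k,z-u_k\rangle\le\frac{\|z-u_k\|^2}{2\delta a_k}\quad\forall z\in\mathcal C.\tag{8}$$

Suppose that $h_\rho(z;u_k,x_k)>1-\varepsilon$. Then $\|z-u_k\|<2\varepsilon a_k$, and $w:=(z-u_k)/\|z-u_k\|$ satisfies $\|w-e_k\|<\sqrt{2\varepsilon}$. By (8),
$$\delta\le\|e_k-w\|+\langle\nu_k,w\rangle\le\sqrt{2\varepsilon}+\varepsilon/\delta.$$
This is impossible for small $\varepsilon$, independently of $k$. Hence $\sigma(\rho)<1$.

Finally, pass to a subsequence with $e_k\to e$ and $\nu_k\to\nu$. The matrix
$$M:=I-ee^\top+\nu\nu^\top/\langle\nu,e\rangle$$
is symmetric positive definite, and $Me=\nu$. Let $\mu$ be its least eigenvalue and $A:=M^{1/2}$. For $\rho'\in(0,1)$ with $\rho'\le\delta\mu$, and for $z\in\mathcal C$, (8) yields
$$\langle A(x_k-u_k),A(z-u_k)\rangle-\frac{\|A(z-u_k)\|^2}{2\rho'}\le a_k\|Me_k-\nu_k\|\,\|z-u_k\|.$$
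Therefore, for the set $A\mathcal C$, we have $s_{\rho'}(Au_k,Ax_k)\le\|Me_k-\nu_k\|/\mu\to0$. ∎

## 4 The Mordukhovich Criterion with respect to a Closed Set

We first show that the coderivative condition is sufficient on every closed set. Inequality (7) follows from the sufficient condition of [7, Theorem 2.2], which tests every normal against every chord. The proof below passes through the known "graph regularity" estimate (see [6]). It uses a slope argument of the kind employed for transversality in [4].

**Theorem 3.** *For every closed $\mathcal C$ and every $F$,*
$$\mathfrak a_{\mathcal C}F\le\sqrt{1+\|D^*_{\mathcal C}F\|^2}.$$
*If $F$ has convex values, then $\mathfrak a_{\mathcal C}F\le\|D^*_{\mathcal C}F\|$.*

*Proof.* We may assume that the norm is finite. Let $\|D^*_{\mathcal C}F\|<\kappa<\kappa'$ and $\lambda:=\sqrt{1+\kappa'^2}$. We claim that
$$d_{F(x)}(y)\le\lambda\,d_G(x,y)\quad\text{for all }(x,y)\in\mathcal C\times\mathbb R^m\text{ near }(\bar x,\bar y).\tag{9}$$
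The continuous coercive function $y'\mapsto\lambda d_G(x,y')+\|y'-y\|$ has a minimizer $\hat y$, and
$$\|\hat y-y\|\le\lambda d_G(x,y)\le\lambda\|(x,y)-(\bar x,\bar y)\|.$$
So $(x,\hat y)$ is also near $(\bar x,\bar y)$. Take $(u,v)\in\Pi((x,\hat y),G)$, and put $a:=\|x-u\|$ and $b:=\|\hat y-v\|$. Proposition 1 gives $a\le\kappa b$.

If $b>0$, comparing $\hat y$ with $\hat y+s(v-\hat y)/b$ for $0<s<b$ gives
$$\lambda\sqrt{a^2+b^2}\le\lambda\sqrt{a^2+(b-s)^2}+s.$$
Differentiating at $s=0$, we get $\lambda b\le\sqrt{a^2+b^2}\le b\sqrt{1+\kappa^2}$, a contradiction. Thus $a=b=0$ and $\hat y\in F(x)$, which proves (9).

Now let $x,u\in\mathcal C$ be near $\bar x$ and $v\in F(u)$ be near $\bar y$. By (9), $d:=d_{F(x)}(v)\le\lambda\|x-u\|$. Letting $\kappa'\downarrow\|D^*_{\mathcal C}F\|$ proves the first assertion.

Suppose also that $F(x)$ is convex and $d>0$. Let $w$ be the projection of $v$ onto the closure of $F(x)$. Put $s:=\|x-u\|/\kappa'$ and $y:=v+s(v-w)/d$. Then $d_{F(x)}(y)=d+s$, so (9) gives
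$$d+s\le\lambda\sqrt{\|x-u\|^2+s^2}=s+\kappa'\|x-u\|.$$
This proves the second assertion. ∎

In the opposite direction, the best estimate can be found exactly for each set.

**Theorem 4.** *Let $\ell>0$ and $\rho:=1/(1+\ell^2)$. Then, with $\ell/0:=\infty$,*
$$\max\big\{\|D^*_{\mathcal C}F\|\ \big|\ \mathfrak a_{\mathcal C}F\le\ell\big\}=\frac{\ell}{\sigma(\rho)}.\tag{10}$$
*The maximum, whether finite or infinite, is attained by a Lipschitz function $f:\mathbb R^n\to\mathbb R$.*

*Proof.* We first prove the upper estimate. Assume $\sigma(\rho)>0$ and $\mathfrak a_{\mathcal C}F\le\ell$, and fix $\ell'>\ell$ with $\varepsilon:=\ell'^2-\ell^2<\sigma(\rho)$. Let $(x,y)\in\mathcal C\times\mathbb R^m$ be near $(\bar x,\bar y)$, and let $(u,v)\in\Pi((x,y),G)$. Put $a:=\|x-u\|$ and $b:=\|y-v\|$. Only the case $a>0$ matters in (7).

Take $z\in\mathcal C\setminus\{u\}$ with $h_\rho(z;u,x)>0$. Then $r:=\|z-u\|<2a$, so $z$ is near $\bar x$. By (1), there is $w\in F(z)$ with $\|w-v\|\le\ell'r$. Applying (5) to $(z,w)\in G$ gives
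$$2\langle x-u,z-u\rangle\le(1+\ell'^2)r^2+2\ell'br.$$
Dividing by $2ar$, we obtain
$$h_\rho(z;u,x)\le\frac{\ell'b}a+\frac{\varepsilon r}{2a}\le\frac{\ell'b}a+\varepsilon.$$
Hence $s_\rho(u,x)\le\ell'b/a+\varepsilon$. Proposition 1 gives $\|D^*_{\mathcal C}F\|\le\ell'/(\sigma(\rho)-\varepsilon)$, and we let $\ell'\downarrow\ell$.

We now construct an extremal function, allowing $\sigma(\rho)=0$. Assume $\bar x=0$. Choose distinct $u_k,x_k\to0$ in $\mathcal C$ with $s_k:=s_\rho(u_k,x_k)\to\sigma(\rho)$, and set
$$a_k:=\|x_k-u_k\|,\quad b_k:=\frac{(s_k+1/k)a_k}{\ell},\quad v_k:=\ell\|u_k\|,\quad g_k(z):=v_k-\ell\|z-u_k\|,$$
$$E_k(z,w):=\|z-u_k\|^2+(w-v_k)^2-2\langle x_k-u_k,z-u_k\rangle-2b_k(w-v_k).$$
It suffices to find a Lipschitz function $f$ with $f(0)=0$ and $\mathfrak a_{\mathcal C}f\le\ell$ such that, for infinitely many $k$,
$$f(u_k)=v_k\quad\text{and}\quad E_k(z,f(z))\ge0\quad\forall z\in\mathcal C.\tag{11}$$
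Indeed, by (5), $(u_k,v_k)$ is then a point of $\operatorname{gph}f\cap(\mathcal C\times\mathbb R)$ nearest to $(x_k,v_k+b_k)$. The latter points tend to $(0,0)$, so Proposition 1 gives $\|D^*_{\mathcal C}f\|\ge\lim a_k/b_k=\ell/\sigma(\rho)$.

Each $g_k$ is $\ell$-Lipschitz, with $g_k(0)=0$ and $g_k(u_k)=v_k$. For $z\in\mathcal C\setminus\{u_k\}$, a direct computation shows that
$$E_k(z,g_k(z))=2a_k\|z-u_k\|\big(s_k+1/k-h_\rho(z;u_k,x_k)\big)>0.\tag{12}$$
If $u_k=0$ for infinitely many $k$, we take $f:=-\ell\|\cdot\|$. Otherwise we may assume that $u_k\ne0$ for all $k$, and we glue the functions $g_k$ together.

Taking $z=0$ in (12) gives $E_k(0,0)>0$. Hence there is $r_k\in(0,\|u_k\|)$ such that
$$E_k(z,w)\ge0\quad\text{whenever }|w|\le\ell\|z\|,\tag{13}$$
provided that $\|z\|\le r_k$. Assertion (13) also holds if $\|z\|\ge R_k:=3\|u_k\|+10a_k$. Indeed, in that case $r:=\|z-u_k\|\ge2\|u_k\|+10a_k$ and
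$$|w-v_k|\le\ell(r+2\|u_k\|)\le2\ell r.$$
Since $b_k\le2a_k/\ell$, we get $E_k(z,w)\ge r^2-10a_kr\ge0$.

As $R_k\to0$, we can select $k_1<k_2<\cdots$ such that $\exp(j+1)R_{k_{j+1}}<\exp(-j)r_{k_j}$. Let $I_j:=[\ln r_{k_j},\ln R_{k_j}]$, and define $\chi_j(0):=0$ and
$$\chi_j(z):=\max\Big\{0,\,1-\frac1jd_{I_j}(\ln\|z\|)\Big\}\quad(z\ne0),\qquad f:=\sum_{j\ge1}\chi_jg_{k_j}.$$
The supports of the $\chi_j$ are disjoint annuli shrinking to $0$. Almost everywhere, $\|\nabla\chi_j(z)\|\le1/(j\|z\|)$, while $|g_{k_j}(z)|\le\ell\|z\|$. So the gradient of the $j$th summand has norm at most $\ell(1+1/j)$.

Consequently the tail $\sum_{j\ge J}\chi_jg_{k_j}$ is $\ell(1+1/J)$-Lipschitz. It coincides with $f$ near $0$. Thus $f$ is Lipschitz and $\mathfrak a_{\mathcal C}f\le\ell$.

Finally, $|f(z)|\le\ell\|z\|$ everywhere, and $f=g_{k_j}$ on the annulus $r_{k_j}\le\|z\|\le R_{k_j}$, which contains $u_{k_j}$. Hence (11) holds for $k=k_j$, by (12) on this annulus and by (13) outside it. ∎

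We can now answer the first half of the question.

**Theorem 5** (Validity of the criterion). *Let $\ell>0$. Every $F$ with $\mathfrak a_{\mathcal C}F\le\ell$ satisfies $D^*_{\mathcal C}F(0)=\{0\}$ if and only if*
$$\omega\Big(\frac1{1+\ell^2}\Big)<1.$$
*Consequently, criterion (2) holds for all $F$ if and only if $\omega(\rho)<1$ for all $\rho\in(0,1)$.*

*Proof.* The first assertion follows from Theorem 4, including attainment, together with Propositions 1 and 2(ii). The implication "$\Leftarrow$" in (2) always holds by Theorem 3, which gives the second assertion. ∎

For constants below $1$, no condition on the set is needed.

**Corollary 6.** *For every closed $\mathcal C$, if $\mathfrak a:=\mathfrak a_{\mathcal C}F<1$, then*
$$\|D^*_{\mathcal C}F\|\le\frac{2\mathfrak a}{1-\mathfrak a^2}.$$
*In particular, an arbitrary $F$ has the Aubin property with respect to $\mathcal C$ if and only if $D^*_{\mathcal C}(tF)(0)=\{0\}$ for some $t>0$.*

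*Proof.* Proposition 2(i) gives $\sigma(1/(1+\ell^2))\ge(1-\ell^2)/2$. Apply (10) and let $\ell\downarrow\mathfrak a$. The last assertion follows from this bound, Theorem 3, and the identity $\mathfrak a_{\mathcal C}(tF)=t\,\mathfrak a_{\mathcal C}F$. ∎

The next theorem answers the second half of the question.

**Theorem 7** (Validity of the exact formula). *The following statements are equivalent.*

(i) *$\omega(1/2)=0$, that is, $d_{\mathcal C}\big(\frac{u+x}2\big)=o(\|x-u\|)$ as $u,x\to\bar x$ in $\mathcal C$.*

(ii) *Formula (3) holds for all $F$.*

(iii) *Formula (3) holds for all Lipschitz functions $f:\mathbb R^n\to\mathbb R$.*

(iv) *For every invertible matrix $A$, criterion (2) holds for all $F$ with $(A\mathcal C,A\bar x)$ in place of $(\mathcal C,\bar x)$.*

*Proof.* (i)⇒(ii). Proposition 2(iii) and Theorem 4 give $\|D^*_{\mathcal C}F\|\le\mathfrak a_{\mathcal C}F$. For the reverse inequality, let $\|D^*_{\mathcal C}F\|<\kappa<\infty$. We claim that
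$$\|D^*_{\mathcal C}(tF)\|\le t\kappa\qquad\forall t\ge1.\tag{14}$$
Let $(x_k,y_k)\to(\bar x,\bar y)$ with $x_k\in\mathcal C$. Let $(u_k,tv_k)$ be a point of $\operatorname{gph}(tF)\cap(\mathcal C\times\mathbb R^m)$ nearest to $(x_k,ty_k)$, and assume $a_k:=\|x_k-u_k\|>0$. Put
$$q_k:=(u_k,v_k)\in G,\qquad\nu_k:=\big(x_k-u_k,\ t^2(y_k-v_k)\big).$$
By (5) and $t\ge1$,
$$2\langle\nu_k,q-q_k\rangle\le t^2\|q-q_k\|^2\qquad\forall q\in G.$$

Fix $\tau=2^{-j}\le1/(2t^2)$. Since $\omega(\tau)=0$, there are vectors $c_k=o(a_k)$ such that
$$p_k:=q_k+\tau\nu_k+c_k\in\mathcal C\times\mathbb R^m.$$
Note that $p_k\to(\bar x,\bar y)$. For $q_k'\in\Pi(p_k,G)$, the inequality $\|q_k'-p_k\|\le\|q_k-p_k\|$ gives
$$\|q_k'-q_k\|^2\le2\langle\tau\nu_k+c_k,q_k'-q_k\rangle\le\tfrac12\|q_k'-q_k\|^2+2\|c_k\|\,\|q_k'-q_k\|.$$
Thus $\|q_k'-q_k\|\le4\|c_k\|$, and $p_k-q_k'=\tau\nu_k+o(a_k)$. Applying (7) to $p_k$ and $q_k'$, we obtain
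$$(1-o(1))\,a_k\le t\kappa\|ty_k-tv_k\|.$$
By Proposition 1, this proves (14).

Theorem 3, applied to $tF$, now gives $t\,\mathfrak a_{\mathcal C}F\le\sqrt{1+t^2\kappa^2}$. Dividing by $t$ and letting $t\to\infty$ yields $\mathfrak a_{\mathcal C}F\le\kappa$. This proves (ii).

(ii)⇒(iii) is immediate.

(iii)⇒(i). If (i) fails, then $\sigma(1/2)<1$ by Proposition 2(iv). Theorem 4 with $\ell=1$ gives a Lipschitz function $f$ with $\mathfrak a_{\mathcal C}f\le1<\|D^*_{\mathcal C}f\|$.

(i)⇔(iv). Condition (i) is invariant under invertible linear maps, and (3) implies (2). Hence (i) implies (iv). If (i) fails, Proposition 2(iv) and Theorem 4 give a matrix $A$ and a Lipschitz function $f$ with $\|D^*_{A\mathcal C}f\|=\infty$. So (iv) fails. ∎

We close this section by showing that the first bound of Theorem 3 and the bound of Corollary 6 are sharp.

**Example 1.** Let $\kappa>0$, $\lambda:=\sqrt{1+\kappa^2}$ and $x_k:=2^{-k}$. Choose $r_k>0$ so small that the intervals $[x_k-2r_k,\,x_k+\lambda r_k/\kappa]$ are disjoint subsets of $(0,\infty)$. Put
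$$u_k:=x_k-(1+1/k)r_k,\qquad\mathcal C:=\mathbb R\setminus\bigcup_k(u_k,x_k),\qquad\bar x=\bar y=0.$$
Let $\operatorname{gph}F$ be the closed set obtained from $\mathcal C\times\mathbb R$ by removing the triangles
$$\Delta_k:=\{(x,y)\mid x\ge x_k,\ \kappa(x-x_k)+|y|<\lambda r_k\}.$$

A point of $\Delta_k$ is within $r_k$ of the nearer slanted side, and the foot of the perpendicular lies on that side. Points of the graph to the left of $x_k$ are farther away. Hence the nearest points of the graph are such feet, and (7) holds with equality. So $\|D^*_{\mathcal C}F\|=\kappa$. Since $0\in F(u_k)$ and $d_{F(x_k)}(0)=\lambda r_k$, Theorem 3 gives $\mathfrak a_{\mathcal C}F=\sqrt{1+\kappa^2}$.

On the same set, $s_\rho(u_k,x_k)=\max\{0,1-1/(2\rho)\}$, which equals $\sigma(\rho)$ by Proposition 2(i). By Theorem 4, the bound of Corollary 6 is attained for every $\mathfrak a\in(0,1)$, and criterion (2) fails for a function with $\mathfrak a=1$.

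## 5 Applications to Structured Nonconvex Sets

We first verify the condition of Theorem 5 for two families of sets that are in general not Clarke regular. The first family contains the graph of the normal cone mapping of every nonempty closed convex set. Up to a reflection, it therefore contains the usual, second-order cone and semidefinite complementarity sets.

**Theorem 8.** *Let $\mathcal C$ be one of the following sets:*

(i) *the graph of a maximal monotone operator on $\mathbb R^d$;*

(ii) *the set of vectors with at most $r$ nonzero entries, or the set of matrices of a given size and rank at most $r$ with the Frobenius norm, where $r\ge1$.*

*Then criterion (2) holds for all $F$ at every $\bar x\in\mathcal C$. Moreover, with $\mathfrak a:=\mathfrak a_{\mathcal C}F$,*
$$\|D^*_{\mathcal C}F\|\le16\,\mathfrak a(1+\mathfrak a^2).\tag{15}$$

*Proof.* By Theorems 3 and 4, it suffices to show that $s_\rho(u,x)\ge\rho/16$ for all $\rho\in(0,1)$ and all distinct $u,x\in\mathcal C$.

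(i) By Minty's theorem [12, Section 12.B], the orthogonal map $(p,q)\mapsto(p+q,p-q)/\sqrt2$ takes $\mathcal C$ onto the graph of a nonexpansive mapping $S:\mathbb R^d\to\mathbb R^d$. After a further translation and dilation, we may assume that
$$\mathcal C=\operatorname{gph}S,\qquad u=(0,0),\qquad x=(\xi,\eta),\qquad\|\xi\|=1.$$
Put $\gamma:=1-\|\eta\|^2\in[0,1]$. The points $z_\tau:=(\tau\xi,S(\tau\xi))$ satisfy
$$\langle x,z_\tau\rangle\ge\tau(1-\|\eta\|)\ge\tau\gamma/2,\qquad\|x\|\,\|z_\tau\|\le2\tau.$$
Letting $\tau\to0^+$ gives $s_\rho(u,x)\ge\gamma/4$. This suffices if $\gamma\ge\rho/4$.

Next, $\zeta:=S(\rho\xi)$ satisfies $\|\zeta\|\le\rho$ and $\|\zeta-\eta\|\le1-\rho$. Hence
$$\|\zeta-\rho\eta\|^2=(1-\rho)\|\zeta\|^2+\rho\|\zeta-\eta\|^2-\rho(1-\rho)\|\eta\|^2\le\rho(1-\rho)\gamma.$$
If $\gamma<\rho/4$, then $d_{\mathcal C}(\rho x)\le\rho/2\le\rho\|x\|/2$, and Proposition 2(i) gives $s_\rho(u,x)\ge1/4$.

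(ii) Since $\mathcal C$ is a cone, we may assume that $w:=x-u$ has norm $1$. For vectors, let $P$ be the projection onto the coordinates in the support of $u$. For matrices, let $P$ be left multiplication by the orthogonal projector onto the column space of $u$. In both cases $P$ is an orthogonal projection with $Pu=u$.

Put $\gamma:=\|Pw\|$. The points $u+\tau Pw$ belong to $\mathcal C$, so $s_\rho(u,x)\ge\gamma$. This suffices if $\gamma\ge\rho/2$. The point
$$Px+\rho(x-Px)=u+\rho w+(1-\rho)Pw$$
also belongs to $\mathcal C$, because its support size or rank does not exceed that of $x$. If $\gamma<\rho/2$, then $d_{\mathcal C}(u+\rho w)\le\rho/2$, and Proposition 2(i) gives $s_\rho(u,x)\ge1/4$. ∎

**Example 2.** Let $\bar x=0$, and let $\mathcal C\subset\mathbb R^2$ be the union of the two coordinate axes, or of their nonnegative halves. Theorem 8 applies to both sets. By comparison, the criterion of [7] does not extend to them. Indeed, $(1,0)$ is both a limiting normal and a tangent to $\mathcal C$ at $0$. It therefore lies in the projectional coderivative of the constant mapping $F\equiv\{0\}$ at $y^*=0$.

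The cubic order in (15) is optimal on these sets. For $\rho\le1/3$, take $u=(3\rho,0)$ and $x=(0,1)$. Then $h_\rho(z;u,x)\le3\rho$ on the first axis, and $h_\rho(z;u,x)\le1-3/(2\sqrt2)<0$ on the second. By homogeneity, $\sigma(\rho)\le3\rho$. So the maximum in (10) is at least $\ell(1+\ell^2)/3$ for $\ell\ge\sqrt2$.

For unions of polyhedra, both conditions can be read off the tangent cone without taking limits.

**Proposition 9.** *Let $\mathcal C$ be a finite union of convex polyhedra, and let $K:=T(\bar x,\mathcal C)$. Then $\omega(\rho)=1$ if and only if $u\in\Pi(u+\rho(x-u),K)$ for some distinct $u,x\in K$. Consequently, (2) holds for all $F$ if and only if*
$$(K-u)\cap N^p(u,K)=\{0\}\qquad\forall u\in K,$$
*and (3) holds for all $F$ if and only if $K$ is convex.*

*Proof.* The set $\mathcal C-\bar x$ coincides with the closed cone $K$ near $0$. Therefore
$$\rho\,\omega(\rho)=\sup\{d_K(u+\rho e)\mid u\in K,\ u+e\in K,\ \|e\|=1\}.$$
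In view of Theorems 5 and 7, it suffices to show that this supremum is attained.

Take a maximizing sequence $(u_k,e_k)$ with $e_k\to e$. Membership of $z$ in $K$ is determined by which of finitely many homogeneous linear inequalities $\alpha_i(z)\le0$ hold. We may assume that each sequence $\alpha_i(u_k)$ converges in $[-\infty,\infty]$. Let $I$ be the set of indices with a finite limit $\beta_i$. The map $(\alpha_i)_{i\in I}$ has closed range and a linear right inverse on that range. So there are points $u_k'$ with $u_k'-u_k\to0$ and $\alpha_i(u_k')=\beta_i$ for $i\in I$.

For large $k$, the closed set $L:=(K-u_k')\cap3\mathbb B$ does not depend on $k$. It contains $u_k-u_k'$ and $u_k-u_k'+e_k$, and hence $0$ and $e$. Moreover,
$$d_K(u_k+\rho e_k)\le d_L(u_k-u_k'+\rho e_k)\to d_L(\rho e).$$
Since $0\in L$, we have $d_L(\rho e)=d_K(u_k'+\rho e)$ for large $k$. Thus $(u_k',e)$ is a maximizer. ∎

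**Example 3.** Let $\mathcal C=K$ consist of two rays from $\bar x=0$ at an angle $\alpha\in(0,\pi]$. If $u\ne x$ and $u\in\Pi(u+\rho(x-u),K)$, then $u$ and $x$ do not lie on a common ray, and $x-u\perp u$. This requires $\alpha<\pi/2$. In that case the bisector divides $[u,x]$ in the ratio $\cos\alpha:1$, so such a pair exists exactly when $\rho\le\cos\alpha/(1+\cos\alpha)$.

By Theorem 5, every $F$ with $\mathfrak a_{\mathcal C}F\le\ell$ satisfies $D^*_{\mathcal C}F(0)=\{0\}$ if and only if
$$\ell^2\cos\alpha<1.$$
Thus (2) holds for all $F$ exactly when $\alpha\ge\pi/2$, whereas (3) holds for all $F$ only when $\alpha=\pi$.

**Remark 2.** If $\mathcal C$ is subsmooth at $\bar x$ in the sense of [1], then $\langle\nu,x-u\rangle\le o(\|x-u\|)$ as $u,x\to\bar x$ in $\mathcal C$, uniformly over unit vectors $\nu\in N^p(u,\mathcal C)$. This excludes (8), so $\omega(1/2)=0$. Hence (3) holds on convex sets, prox-regular sets and $C^1$ manifolds. The last example shows that it also holds on much rougher sets.

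**Example 4.** Let $\mathcal C\subset\mathbb R^2$ be the graph of
$$g(s):=\sum_{k\ge1}2^{-k}k^{-1/2}\cos(2^ks),$$
a classical example of a smooth function in Zygmund's sense [16]. Uniformly in $s$, as $h\to0^+$,
$$|g(s+h)+g(s-h)-2g(s)|\le\sum_{k\ge1}2^{-k}k^{-1/2}\min\{4,4^kh^2\}=o(h).$$
So $\omega(1/2)=0$ at every point of $\mathcal C$, and both (2) and (3) hold for all $F$.

Yet $\mathcal C$ has no rectifiable subarc. If $g$ had bounded variation on some interval, then so would a tail of the series whose period is shorter than that interval. Hence $g$ would have bounded variation on $[0,2\pi]$. The coefficients of a lacunary Fourier–Stieltjes series are square summable [16, Chapter V, §6], which contradicts $\sum1/k=\infty$.

## Conclusion

We determined the closed sets on which the limiting coderivative with respect to a set characterizes the Aubin property, and those on which its norm is the exact Aubin constant. The first class depends on the Euclidean structure and contains maximal monotone graphs and sparse and low-rank sets. The second class consists of the sets that remain in the first under every linear change of coordinates. On any closed set, formula (10) gives the exact worst-case coderivative norm for a prescribed Aubin constant.
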